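# Off-Policy Least Squares Temporal Difference Methods: An Elementary Convergence Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Yu's theorem that off-policy LSTD(λ) converges in mean and almost surely for every λ ∈ [0, 1], provided the behavior chain is irreducible and allows every transition of the target chain. One contraction argument solves a Poisson equation for the states and eligibility traces. The solution yields a one-step inequality for the error, from which both modes of convergence follow. No ergodic theorem, law of large numbers, martingale convergence theorem or stochastic approximation theorem is used. The ergodicity of the state–trace chain, previously the central step, becomes a consequence. The same proof gives almost sure convergence for a range of stepsizes that decay more slowly than $1/t$.

**Keywords:** Markov decision processes, temporal difference methods, importance sampling, eligibility traces, Poisson equation

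## 1 Introduction

The off-policy LSTD(λ) algorithm of Bertsekas and Yu [BY09] evaluates a target policy in a finite discounted Markov decision process (MDP) from a trajectory of a different, behavior policy. It estimates the coefficients of a projected Bellman equation by averaging terms that contain an eligibility trace $Z_t$. The trace accumulates products of likelihood ratios, so it can be almost surely unbounded and its variance can tend to infinity.

Yu [Yu10, Yu12] proved that the algorithm converges nonetheless. In full, the result [Yu10, Theorems 3.1–3.3] concerns averages of any function that is Lipschitz in the trace, and it has three parts. From every initial condition:

1. the averages converge in mean to a constant, for a general class of stepsizes;
2. they converge almost surely when the stepsize is $1/(t+1)$;
3. the occupation measures of the state–trace chain almost surely converge weakly to its unique invariant probability measure, and the constant is the stationary mean of the function.

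We prove all three parts under the same or weaker assumptions.

The simplest complete proof that we know of in the literature is the one in [Yu10, Yu12]. For part 1, it truncates the traces, applies a stochastic approximation theorem for Markov noise, and removes the truncation. For part 3, it combines part 1 with weak Feller theory, a coupling of traces and the pointwise ergodic theorem. Part 2 comes last, through an integrability estimate and another use of the ergodic theorem. The analyses of emphatic traces [Yu15] and history-dependent λ [YMS18] follow similar lines. Recent stochastic approximation results for off-policy learning [LCZ25, MCLZ26] take a law of large numbers of this kind as an input.

Our proof rests on two observations. First, the traces always have a bounded moment of some order greater than one. Second, the transition operator shrinks Lipschitz constants in the trace variable. This reduces its Poisson equation to a finite linear system, which can be solved before any invariant measure of the state–trace chain is known. Parts 1 and 2 then follow from a single inequality, without truncation, coupling or a stationary process, and part 3 follows from part 2.

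The techniques have well-known sources. Handling Markov noise through a Poisson equation is the method of Benveniste, Métivier and Priouret [BMP90], which underlies the on-policy analysis of Tsitsiklis and Van Roy [TV97]. As noted in [Yu15], the conditions of [TV97] are hard to meet when traces are unbounded. Lipschitz solutions of Poisson equations for contractive chains appear, for example, in Glynn and Infanger [GI22] and Hofstadler [Hof26]; our chain contracts only in the trace and may be periodic. Our moment bound is a standard one for random affine recursions [BDM16]. The one-step inequality is of Robbins–Siegmund type [RS71], and Nguyen et al. [NNNM26] use related drift arguments for noise with moments of order below two. Our contribution is to combine these ideas into a direct proof for off-policy traces.

Section 2 fixes the notation, and Section 3 contains the whole proof. Section 4 gives some by-products, and Section 5 discusses the approach and its scope.

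## 2 Notation and Background

Let $P=[p_{ij}]$ and $Q=[q_{ij}]$ be the transition matrices of the behavior and target policies on $\mathcal I=\{1,\dots,n\}$. The observed Markov chain $\{i_t\}$ has transition matrix $P$ and any initial distribution.

**Assumption 2.1.** *$P$ is irreducible, and $q_{ij}=0$ whenever $p_{ij}=0$.*

Let $\xi$ be the stationary distribution of $P$, and let $\Xi=\operatorname{diag}(\xi)$. A prime denotes transposition, and $\|\cdot\|$ is the maximum norm. The feature vectors are $\phi(i)\in\Re^d$, and $\Phi$ is the matrix with rows $\phi(i)'$. For a discount factor $\alpha\in[0,1)$ and $\lambda\in[0,1]$, put $\beta=\lambda\alpha$ and $a_{ij}=\beta q_{ij}/p_{ij}$, with $0/0=0$. By Assumption 2.1,

$$\sum_j p_{ij}a_{ij}=\beta<1,\qquad i\in\mathcal I. \tag{1}$$

Let $h(z,i,j)$ be a vector- or matrix-valued function on $\Re^d\times\mathcal I^2$ that is Lipschitz in $z$. From fixed initial values $Z_0=z_0$ and $G_0$, define for $t\ge1$

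$$Z_t=a_{i_{t-1}i_t}Z_{t-1}+\phi(i_t), \tag{2}$$

$$G_t=(1-\gamma_t)G_{t-1}+\gamma_t\,h(Z_t,i_t,i_{t+1}). \tag{3}$$

**Assumption 2.2.** *The stepsizes $\gamma_t\in(0,1]$ are deterministic, with $\gamma_t\to0$, $\sum_t\gamma_t=\infty$ and $\sum_t|\gamma_{t+1}-\gamma_t|<\infty$.*

This is weaker than the condition in [Yu10], where the stepsizes must also be eventually nonincreasing and square summable. We set $\gamma_0=1$.

LSTD(λ) is the case $h(z,i,j)=z\psi(i,j)'$. Let $g(i,j)$ be the transition cost. The algorithm's vector $b_t$ and matrix $C_t$ are the iterates (3) for, respectively,

$$\psi(i,j)=\frac{q_{ij}}{p_{ij}}\,g(i,j)\qquad\text{and}\qquad \psi(i,j)=\alpha\frac{q_{ij}}{p_{ij}}\,\phi(j)-\phi(i).$$

The algorithm solves $C_tr+b_t=0$ in place of the projected Bellman equation $\bar Cr+\bar b=0$, where

$$\bar b=\Phi'\Xi(I-\beta Q)^{-1}\bar g,\qquad \bar C=\Phi'\Xi(I-\beta Q)^{-1}(\alpha Q-I)\Phi,$$

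and $\bar g(i)=\sum_jq_{ij}g(i,j)$. Let $\Psi$ be the matrix with rows $\Psi_i=\sum_jp_{ij}\psi(i,j)'$. In both cases the desired limit is

$$G^*=\Phi'\Xi(I-\beta Q)^{-1}\Psi. \tag{4}$$

The pairs $(i_t,Z_t)$ form a Markov chain on $S=\mathcal I\times\Re^d$, with transition operator

$$(P_Sf)(i,z)=\sum_jp_{ij}\,f\big(j,\;a_{ij}z+\phi(j)\big). \tag{5}$$

Let $\mathcal L$ be the space of real functions on $S$ that are Lipschitz in $z$. For $f\in\mathcal L$, write $\operatorname{Lip}(f)$ for the least Lipschitz constant valid for all $i$.

## 3 Main Results

Assumption 2.1 is in force throughout. Convergence can be checked entry by entry, so in the proofs we take $h$ to be real-valued.

### 3.1 Some Properties of Iterates

The function $\kappa(\theta)=\max_i\sum_jp_{ij}a_{ij}^\theta$ is continuous on $[1,2]$, and $\kappa(1)=\beta<1$ by (1). We may therefore fix

$$\theta\in(1,2]\quad\text{with}\quad\kappa(\theta)<1. \tag{6}$$

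**Lemma 3.1.** $\sup_tE\|Z_t\|^\theta<\infty$.

*Proof.* Conditioning on $i_0,\dots,i_{t-1}$ gives $E\|a_{i_{t-1}i_t}Z_{t-1}\|^\theta\le\kappa(\theta)E\|Z_{t-1}\|^\theta$. By Minkowski's inequality, the numbers $x_t=(E\|Z_t\|^\theta)^{1/\theta}$ satisfy $x_t\le\kappa(\theta)^{1/\theta}x_{t-1}+\max_i\|\phi(i)\|$. Hence they are bounded. □

The next lemma solves the Poisson equation and produces the limit of $G_t$.

**Lemma 3.2.** *For every $f\in\mathcal L$ there are a constant $c$ and a function $u\in\mathcal L$ such that*

$$f-c=u-P_Su. \tag{7}$$

*Proof.* By (1) and (5), $\operatorname{Lip}(P_Sw)\le\beta\operatorname{Lip}(w)$ for all $w\in\mathcal L$. The functions in $\mathcal L$ that vanish at $z=0$ form a Banach space with norm $\operatorname{Lip}$. On this space, the map that sends $w$ to

$$(i,z)\mapsto(f+P_Sw)(i,z)-(f+P_Sw)(i,0)$$

is therefore a contraction. Let $w$ be its fixed point. Then $e=f+P_Sw-w$ depends on $i$ alone, so it is a vector in $\Re^n$.

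Since $P$ is irreducible, the left null space of $I-P$ is spanned by $\xi$. The range of $I-P$ thus consists of all vectors orthogonal to $\xi$. With $c=\xi'e$, we can write $e-c\mathbf 1=v-Pv$ for some $v\in\Re^n$. Now $u(i,z)=w(i,z)+v(i)$ satisfies (7). □

Apply Lemma 3.2 to $f(i,z)=\sum_jp_{ij}h(z,i,j)$. The resulting $c$ and $u$ depend on neither the initial condition nor the stepsizes. Let $\mathcal F_t$ be the σ-field generated by $i_0,\dots,i_{t+1}$, the states that enter $G_t$, and define

$$U_t=u(i_t,Z_t),\qquad D_t=h(Z_t,i_t,i_{t+1})-c+U_{t+1}-U_t. \tag{8}$$

Both $h$ and $u$ grow at most linearly in $z$. So (7) and Lemma 3.1 give

$$E[D_t\mid\mathcal F_{t-1}]=0,\qquad \sup_tE|D_t|^\theta<\infty,\qquad\sup_tE|U_t|^\theta<\infty. \tag{9}$$

We add a small correction to the error $G_t-c$, and measure the result with a function that is quadratic near zero and linear at infinity:

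$$Y_t=G_t-c+\gamma_tU_{t+1},\qquad V(y)=\sqrt{1+y^2}-1.$$

Each $Y_t$ is integrable and $\mathcal F_t$-measurable.

**Lemma 3.3.** *There are random variables $R_t\ge0$ and a constant $B$ such that, for all $t\ge1$,*

$$E[V(Y_t)\mid\mathcal F_{t-1}]\le(1-\gamma_t)V(Y_{t-1})+R_t,\qquad ER_t\le B\big(\gamma_t^\theta+|\gamma_t-\gamma_{t-1}|\big). \tag{10}$$

*Proof.* Substituting (8) into (3) gives

$$Y_t=(1-\gamma_t)Y_{t-1}+\gamma_tD_t+\epsilon_tU_t,\qquad \epsilon_t=\gamma_t^2+(1-\gamma_t)(\gamma_t-\gamma_{t-1}).$$

The derivatives of $V$ satisfy $|\dot V|\le1$ and $0\le\ddot V\le1$. Hence

$$V(x+y)-V(x)-\dot V(x)y\le\min\{y^2/2,\;2|y|\}\le2|y|^\theta.$$

Take $x=(1-\gamma_t)Y_{t-1}$ and $y=\gamma_tD_t$. Convexity and $V(0)=0$ give $V(x)\le(1-\gamma_t)V(Y_{t-1})$. Since $V$ is 1-Lipschitz, it follows that

$$V(Y_t)\le(1-\gamma_t)V(Y_{t-1})+\dot V(x)\gamma_tD_t+2\gamma_t^\theta|D_t|^\theta+|\epsilon_tU_t|.$$

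The factor $\dot V(x)$ is bounded and $\mathcal F_{t-1}$-measurable, so the second term has conditional mean zero. This proves the first inequality in (10), with

$$R_t=2\gamma_t^\theta E\big[|D_t|^\theta\mid\mathcal F_{t-1}\big]+|\epsilon_tU_t|.$$

The second follows from (9) and $|\epsilon_t|\le\gamma_t^\theta+|\gamma_t-\gamma_{t-1}|$. □

### 3.2 Convergence in Mean

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, there is a constant $G^{h,*}$, independent of the initial condition and the stepsizes, such that $E\|G_t-G^{h,*}\|\to0$.*

*Proof.* Take $G^{h,*}=c$, and let $m_t=EV(Y_t)$. Taking expectations in (10) and using induction on $t\ge s$, we get

$$m_t\le m_s\prod_{k=s+1}^t(1-\gamma_k)+B\sup_{k>s}\gamma_k^{\theta-1}+B\sum_{k=s+1}^t|\gamma_k-\gamma_{k-1}|.$$

Let $t\to\infty$ and then $s\to\infty$. Assumption 2.2 gives $m_t\to0$. By Jensen's inequality $V(E|Y_t|)\le m_t$, so $E|Y_t|\to0$. Finally, $\gamma_tE|U_{t+1}|\to0$ by (9). □

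For LSTD(λ), the construction in Lemma 3.2 is explicit and identifies the limit. Here $f(i,z)=z\Psi_i$. Let $W=(I-\beta Q)^{-1}\Psi$, with rows $W_i$, and put $w(i,z)=zW_i$. Then

$$(f+P_Sw-w)(i,z)=z(\Psi+\beta QW-W)_i+\sum_jp_{ij}\phi(j)W_j=\sum_jp_{ij}\phi(j)W_j.$$

This does not depend on $z$, so $w$ is the fixed point, entry by entry. Averaging over $i$ with weights $\xi_i$ gives

$$G^{h,*}=\sum_j\xi_j\phi(j)W_j=\Phi'\Xi W,$$

which is the limit $G^*$ in (4).

### 3.3 Almost Sure Convergence

**Theorem 3.2.** *Let Assumptions 2.1 and 2.2 hold, and suppose $\sum_t\gamma_t^\theta<\infty$ for some $\theta$ as in (6). Then $G_t\to G^{h,*}$ almost surely, from every initial condition. In particular, this holds for $\gamma_t=1/(t+1)$ and every $\lambda\in[0,1]$.*

*Proof.* We use the stopping argument behind Ville's maximal inequality. Fix $\eta>0$ and $s$, and let $\tau$ be the first $t\ge s$ with $V(Y_t)\ge\eta$. Since $\{\tau\ge k\}\in\mathcal F_{k-1}$, inequality (10) gives, for $t\ge s$,

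$$
\begin{aligned}
\eta\,\mathbf P(\tau\le t)\le EV(Y_{\min\{t,\tau\}})
&=m_s+\sum_{k=s+1}^tE\Big[\mathbf 1_{\{\tau\ge k\}}\big(V(Y_k)-V(Y_{k-1})\big)\Big]\\
&\le m_s+\sum_{k>s}ER_k.
\end{aligned}
$$

The last bound does not depend on $t$. It tends to zero as $s\to\infty$, because $m_s\to0$ and $\sum_kER_k<\infty$. Hence $\mathbf P(\limsup_tV(Y_t)>\eta)=0$ for every $\eta>0$, and $Y_t\to0$ almost surely. Also $E\sum_t|\gamma_tU_{t+1}|^\theta<\infty$ by (9), so $\gamma_tU_{t+1}\to0$ almost surely. □

This completes the proof that $(b_t,C_t)\to(\bar b,\bar C)$ in mean and almost surely. When $\bar C$ is invertible, the LSTD(λ) solutions $-C_t^{-1}b_t$ therefore converge almost surely to $-\bar C^{-1}\bar b$.

**Remark 3.1.** Lemma 3.3 treats general stepsizes and keeps the proof self-contained. For almost sure convergence with $\gamma_t=1/(t+1)$, a textbook result can replace it. Summing (8) gives

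$$(t+1)(G_t-c)=G_0-c+U_1-U_{t+1}+\sum_{k=1}^tD_k.$$

Chow's strong law [HH80, Theorem 2.18] states that $t^{-1}\sum_{k\le t}D_k\to0$ almost surely for martingale differences with $\sum_kk^{-\theta}E|D_k|^\theta<\infty$, where $1\le\theta\le2$. By (9), it applies here, and $U_{t+1}/t\to0$ almost surely as above. □

It remains to deduce ergodicity. Let $\mu_t=t^{-1}\sum_{k=1}^t\delta_{(i_k,Z_k)}$ be the occupation measures. We use two standard facts about probability measures on $S$. A tight sequence has a weakly convergent subsequence. A sequence converges weakly to a given probability measure if the integrals of all compactly supported continuous functions converge to the corresponding integrals.

**Theorem 3.3.** *Under Assumption 2.1, the chain $\{(i_t,Z_t)\}$ has a unique invariant probability measure $\pi$. From every initial state, $\mu_t\to\pi$ weakly, almost surely. For every $h$ that is Lipschitz in $z$,*

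$$E_\pi\|h(Z_0,i_0,i_1)\|<\infty\qquad\text{and}\qquad G^{h,*}=E_\pi\big[h(Z_0,i_0,i_1)\big].$$

*Proof.* Existence follows by Krylov–Bogolyubov averaging. Fix one initial state, and let $\bar\mu_t=E\mu_t$. By Lemma 3.1, $M=\sup_t\int\|z\|\,d\bar\mu_t$ is finite. So $\{\bar\mu_t\}$ is tight, and a subsequence converges weakly to some $\pi$. For bounded continuous $f$, the function $P_Sf$ is bounded and continuous by (5), and

$$\Big|\int(P_Sf-f)\,d\bar\mu_t\Big|\le\frac{2\sup|f|}{t}.$$

Thus $\pi$ is invariant.

We have $\int\min\{\|z\|,N\}\,d\pi\le M$ for every $N$, so $\int\|z\|\,d\pi\le M$. Hence $h$ and all functions in $\mathcal L$ are integrable. Integrating (7) gives $c=\int f\,d\pi$, which proves the formula for $G^{h,*}$.

Now apply Theorem 3.2 with $\gamma_t=1/(t+1)$ and $h(z,i,j)=f(i,z)$. For every $f\in\mathcal L$ and every initial state,

$$\int f\,d\mu_t\to\int f\,d\pi\quad\text{almost surely}. \tag{11}$$

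Choose a countable set of compactly supported functions in $\mathcal L$ that is uniformly dense among the compactly supported continuous functions. Almost surely, (11) holds for all of them at once, and then $\mu_t\to\pi$ weakly.

Finally, let $\tilde\pi$ be any invariant probability measure. For bounded $f\in\mathcal L$, invariance, (11) and bounded convergence give

$$\int f\,d\tilde\pi=\int E_x\Big[\int f\,d\mu_t\Big]\,\tilde\pi(dx)\to\int f\,d\pi.$$

Therefore $\tilde\pi=\pi$. □

## 4 Applications and Extensions

### 4.1 Slowly Decreasing Stepsizes

Remark 3.5 of [Yu10] asks whether almost sure convergence persists for stepsizes that decay more slowly than $1/t$. Theorem 3.2 shows that it always does for some such stepsizes. Let $\rho=\max_{i,j}q_{ij}/p_{ij}$.

**Proposition 4.1.** *Let Assumption 2.1 hold, and let $\gamma_t=(t+1)^{-\nu}$ with $\nu\in(1/2,1]$. If $\beta\rho^{1-\nu}<1$, then $G_t\to G^{h,*}$ almost surely.*

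*Proof.* Since $a_{ij}\le\beta\rho$, equation (1) gives $\kappa(\theta)^{1/\theta}\le\beta\rho^{1-1/\theta}$. Choose $1/\theta$ slightly smaller than $\nu$. Then (6) holds and $\sum_t\gamma_t^\theta<\infty$. □

The condition holds for all $\nu$ close enough to 1. Using (6) directly can give a wider range. For the numerical example in the appendix of [Yu10], $\kappa(1.12)\approx0.9955$. Theorem 3.2 therefore covers the exponents $\nu=0.9$ and $\nu=0.95$, for which convergence was observed there by simulation.

In the following example, the condition $\beta\rho^{1-\nu}<1$ is also necessary. Sutton, Mahmood and White [SMW16] use such a two-state chain to exhibit traces of unbounded variance.

**Example 4.1.** Let $\mathcal I=\{1,2\}$, $p_{ij}=1/2$ and $q_{i1}=1$, so that $\rho=2$. Take $\phi\equiv1$, $z_0=1$, $h(z,i,j)=z$ and $\gamma_t=(t+1)^{-\nu}$. Suppose the condition fails, that is, $2\beta\ge2^\nu$.

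For each $k\ge1$, choose $\lfloor2^{k-1}/k\rfloor$ disjoint blocks of $k$ consecutive times in $[2^{k-1},2^k)$. The chain is in state 1 throughout a given block with probability $2^{-k}$. These events are independent and their probabilities have infinite sum. By the second Borel–Cantelli lemma, almost surely infinitely many of them occur.

Since $Z_t\ge1$ always, at the last time $t$ of such a block we have $Z_t\ge(2\beta)^k\ge(t+1)^\nu$. Thus $G_t-(1-\gamma_t)G_{t-1}=\gamma_tZ_t\ge1$ infinitely often. So $G_t$ almost surely has no finite limit, although it converges in mean. □

### 4.2 Linear Fixed Point Equations

The proof also covers the equations $x=Ax+b$ considered in [BY09] and [Yu10, Section 5]. Suppose that $P$ is irreducible, that $A_{ij}=0$ whenever $p_{ij}=0$, and that $\beta:=\lambda\max_i\sum_j|A_{ij}|<1$. Put $a_{ij}=\lambda A_{ij}/p_{ij}$. Replace (1) by $\sum_jp_{ij}|a_{ij}|\le\beta$, and use $|a_{ij}|$ in the definition of $\kappa$. Section 3 then applies as written, with $\lambda A$ in place of $\beta Q$ in the formula for the limit.

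## 5 Discussion

The earlier proof first establishes the long-run behavior of the state–trace chain and then deduces convergence of the algorithm. That route can itself be shortened. One can construct the stationary trace as a function of the two-sided state sequence, as in Brandt [Bra86] or [Yu10, Lemma 4.2], and couple the actual trace to it. Almost sure convergence then still rests on the pointwise ergodic theorem, and convergence in mean for general stepsizes needs a separate argument. Here both come from inequality (10), which is derived using only the contraction principle, finite-dimensional linear algebra and elementary inequalities.

Our proof concerns the finite-state theorem. It uses finiteness to choose $\theta$ in (6) and to solve the linear system in Lemma 3.2. We have not treated the separate extension to compact spaces in [Yu10, Section 4.2], under whose assumptions the Poisson equation of the behavior chain need not have a bounded solution.
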